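\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ws}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Optimal rates for the overlap in the Hopfield model]{Optimal rates of convergence for the overlap in the Hopfield model at small positive load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hopfield model with $n$ neurons and $p\le\alpha_0n$ random patterns, away from the critical point. Here $\alpha_0>0$ is a small constant depending on the parameters, and at low temperature a pattern is selected by a field or by conditioning. For almost all patterns, any fixed number of rescaled overlap parameters, centered at their Gibbs mean, are within $O(n^{-1/2})$ of the Gaussian law with the same covariance, uniformly over convex sets. This rate is optimal. If one centers at the maximum point of the quenched free energy instead, the exact order is $\min\{1,p/\sqrt n\}$, provided that the selected overlap is included and the Curie--Weiss magnetization is not zero.
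\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Hopfield model}
The model of Pastur and Figotin \cite{PF} and Hopfield \cite{Ho} describes both a mean-field spin glass and an associative memory. A state of the network is a vector $\sigma\in\{-1,1\}^n$. The network stores $p=p(n)$ patterns $\xi^\mu=(\xi^\mu_i)_{i\le n}$, whose entries are independent symmetric signs with joint law $\Ws_\xi$. The ratio $p/n$ is called the \emph{load}. With $\xi_i=(\xi_i^\mu)_{\mu\le p}$, the \emph{overlap} is
\[
\frac{S_n}{n}=\frac1n\sum_{i=1}^n\xi_i\sigma_i\in\R^p .
\]
Let $e_l$ be the $l$th unit vector of $\R^p$, for a fixed $l$. The Gibbs measure at inverse temperature $\beta>0$ in the field $he_l$, $h\ge0$, is
\[
P_{n,\beta,he_l,\xi}(\sigma)\propto\exp\Bigl(\frac{\beta}{2n}\|S_n\|^2+h\ip{S_n}{e_l}\Bigr).
\]
The direction $-e_l$ is covered by the symmetry $\sigma\mapsto-\sigma$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

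We always assume $(\beta,h)\ne(1,0)$. Let $x^*$ be the largest solution of the Curie--Weiss equation $x=\tanh(\beta x+h)$, and put
\[
\theta=\beta x^*+h,\qquad q=1-(x^*)^2,\qquad \kappa=1-\beta q\in(0,1).
\]
If $p/n\to0$, the overlap concentrates near $x^*e_l$ once the $l$th pattern has been selected \cite{BGP}. To see fluctuations one needs a centering that depends on the patterns. Gentz used the maximum point $\lambda_l^n(\xi)$ near $\theta e_l$ of the quenched free energy
\[
\Phi(\lambda)=-\frac1{2\beta}\|\lambda-he_l\|^2+\frac1n\sum_{i=1}^n\log\cosh\ip{\lambda}{\xi_i},
\]
and centered at $x_l^n=(\lambda_l^n(\xi)-he_l)/\beta$. She proved an almost sure central limit theorem for $p^3\log p/n\to0$ in \cite{G1} and for $p^2/n\to0$ in \cite{G2}. Bovier and Gayrard \cite{BG1} obtained a central limit theorem for the suitably centered overlap whenever $p/n\to0$. These theorems give no rate.

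Rates are due to Eichelsbacher and Martschink \cite{EM}, who used exchangeable pairs. For finitely many coordinates of $\sqrt n(S_n/n-x_l^n)$ and smooth test functions, their main theorem bounds the error by a multiple of
\begin{equation}\label{old}
\max\bigl\{p^2,\;p^{3/2}\log^2n\bigr\}\,n^{-1/2}.
\end{equation}
For fixed $p$ they obtain $n^{-1/2}$. For non-smooth test functions both bounds acquire a factor $\log n$. Note that \eqref{old} tends to zero only if $p=o(n^{1/4})$.

More recently, Lee, Deb and Mukherjee \cite{LDM} proved Berry--Esseen bounds for one-dimensional linear statistics of Ising models whose coupling matrix $J$ has $\ell^4$ operator norm less than one. Their central limit theorem needs $\sqrt n\max_i\sum_jJ_{ij}^2\to0$, which for the present couplings forces $p=o(\sqrt n)$. At small positive load the replica symmetric solution is known; see Bovier and Gayrard \cite{BG2}, and Talagrand \cite{Ta} for a detailed analysis by the cavity method. For functional inequalities and propagation of chaos at high temperature see \cite{GMP}. We are not aware of an earlier almost sure Berry--Esseen bound for the overlap at positive load. We prove one here, with the same rate as for independent spins.

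\subsection{Statement of the main results}

\emph{General assumption.} The measure $P$, with expectation $\E$, is one of the following.
\begin{itemize}
\item[(U)] Either $h>0$, or $h=0$ and $\beta<1$. Then $P=P_{n,\beta,he_l,\xi}$.
\item[(C)] $h=0$, $\beta>1$ and $r\in(0,x^*)$. Then $P=P_{n,\beta,0,\xi}(\,\cdot\mid \|S_n/n-x^*e_l\|<r)$.
\end{itemize}
Constants $c,C>0$ and $O$-terms depend only on $\beta$, $h$ and $r$, unless a subscript shows a further dependence. A statement holds \emph{eventually} if for $\Ws_\xi$-almost all $\xi$ it holds for all $n\ge n_0(\xi)$.

Let $\pi_k:\R^p\to\R^k$ be the projection onto the first $k$ coordinates, and let $Z$ be standard normal in $\R^k$. For random vectors in $\R^k$ we set
\[
d_c(X,Y)=\sup_{g\in\mathcal G_c}|\E g(X)-\E g(Y)|,\qquad
d_3(X,Y)=\sup_{g\in\mathcal G_3}|\E g(X)-\E g(Y)|.
\]
Here $\mathcal G_c$ consists of the indicators of convex Borel sets. The class $\mathcal G_3$ consists of the three times differentiable functions whose derivatives of order $1,2,3$ have norm at most $1$ as multilinear forms.

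\begin{theorem}\label{T1}
Assume {\rm(U)} or {\rm(C)}. There is an $\alpha_0>0$, depending only on $\beta,h,r$, with the following property. Suppose that $p\le\alpha_0n$ for large $n$, and let
\[
W=\sqrt n\,\pi_k\Bigl(\frac{S_n}n-\E\frac{S_n}n\Bigr),\qquad \Sigma=\E[WW^t].
\]
Then eventually, for all $1\le k\le p$,
\[
\frac{c}{\sqrt n}\le d_c(W,\Sigma^{1/2}Z)\le\frac{Ck^{7/4}}{\sqrt n},
\qquad d_3(W,\Sigma^{1/2}Z)\le\frac{Ck^{3/2}}{\sqrt n}.
\]
\end{theorem}

These bounds contain neither $p$ nor a logarithm. The factor $k^{7/4}$ is the one that Theorem \ref{BR} below gives for independent spins.

The next theorem locates the mean and the covariance. Put
\[
\eps=\sqrt{\frac{p+\log n}{n}},\qquad \chi=\frac q\kappa,\qquad b=\frac{\beta x^*q}{\kappa^2}.
\]
We take $\lambda_l^n(\xi)$ to be the unique maximum point of $\Phi$ in a small ball of fixed radius around $\theta e_l$. Its existence for $p\le\alpha_0n$ is verified in Section 3.

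\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, eventually
\[
\Bigl\|\Cov\Bigl(\frac{S_n}{\sqrt n}\Bigr)-\chi\,\Id\Bigr\|\le C\eps,
\qquad
\Bigl\|\E\frac{S_n}n-x_l^n+b\,\frac pn\,e_l\Bigr\|\le C\,\frac pn\,\eps .
\]
\end{theorem}

This yields the exact rate for the random vector studied in \cite{EM}.

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T1}, fix $k\le p$ and let
\[
\widehat W=\sqrt n\,\pi_k\Bigl(\frac{S_n}n-x_l^n\Bigr),\qquad\widehat\Sigma=\E[\widehat W\widehat W^t].
\]
\begin{enumerate}
\item Eventually
\[
d_3(\widehat W,\widehat\Sigma^{1/2}Z)\le C_k\frac p{\sqrt n},\qquad
d_c(\widehat W,\widehat\Sigma^{1/2}Z)\le C_k\min\Bigl\{1,\frac p{\sqrt n}\Bigr\}.
\]
\item If $x^*>0$ and $l\le k$, both inequalities can be reversed, with a constant $c_k>0$ in place of $C_k$.
\item If $\widehat W$ is replaced by $\widehat W+bpn^{-1/2}\pi_ke_l$, also in the definition of $\widehat\Sigma$, then eventually both distances are at most $C_k(n^{-1/2}+p^{3/2}n^{-1})$.
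\end{enumerate}
\end{theorem}

\begin{remark}
We have $x^*>0$ whenever $h>0$ or $\beta>1$. For $l\le k$, the true order behind \eqref{old} is then $p/\sqrt n$. In particular, within the range $p\le\alpha_0n$, Gentz's condition $p^2/n\to0$ is necessary for the centering $x_l^n$. If $p/\sqrt n\to\gamma<\infty$, Theorems \ref{T1} and \ref{T2} show that $\widehat W$ converges in law to $N(-\gamma b\,\pi_ke_l,\chi\Id)$ for almost all $\xi$. Thresholds of this kind are known for Laplace approximations \cite{Ka} and for mean-field centerings \cite[Remark 2.3]{LDM}.
\end{remark}

We have not tried to find the best $\alpha_0$. However, a bound on the load cannot be dropped from Theorem \ref{T1}.

\begin{prop}\label{P4}
Let $h=0$, $\beta<1$ and $k=1$. There is an $\alpha_1(\beta)<\infty$ such that, if $p\ge\alpha_1n$, then $d_c(W,\Sigma^{1/2}Z)$ does not tend to zero in $\Ws_\xi$-probability.
\end{prop}

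Our starting point is the Hubbard--Stratonovich transformation together with the local concavity of $\Phi$, as in \cite{BG1,BG2}; see also \cite{BB}. It represents $P$, up to an exponentially small error, as a log-concave mixture of product measures. We then use the covariance representation of Helffer and Sj\"ostrand \cite{HS} to build a Stein kernel, and bound its variance in the manner of Chatterjee's second order Poincar\'e inequalities \cite{Ch}.

The main step is Lemma \ref{deloc}, which says that the linearized Langevin flow stays spread out over the neurons. Comparing a dynamics with copies from which one random vector has been removed is a known device, see for instance \cite{MWCC}. We remove every small \emph{set} of neurons and estimate all these copies in a single norm. This is what gives an almost sure bound without logarithms.

Section 2 provides a normal approximation theorem for mixtures of product measures. Section 3 contains the estimates for the Hopfield model, and Section 4 the proofs of the results above. A localization estimate is proved in the Appendix.

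\section{Stein's method for mixtures of product measures}

We use the following theorem of Bentkus \cite{Be}, with the constants of Rai\v c \cite[Theorem 1.1]{Ra}.

\begin{theorem}\label{BR}
If $Y_1,\dots,Y_n$ are independent centered random vectors in $\R^k$ with $\sum_i\Cov Y_i=\Id$, then $d_c(\sum_iY_i,Z)\le(42k^{1/4}+16)\sum_i\E\|Y_i\|^3$.
\end{theorem}

An integrable random matrix $\tau$ is a \emph{Stein kernel} for a bounded random vector $M$ if
\[
\Cov(M_\mu,\phi(M))=\sum_j\E[\tau_{\mu j}\,\partial_j\phi(M)]
\]
for all $\mu$ and all $C^1$ functions $\phi$ with bounded gradient. Linear $\phi$ give $\E\tau=\Cov M$. If $N'$ is Gaussian with the mean and covariance of $M$, and $\phi\in C^2$ has bounded first and second derivatives, then
\begin{equation}\label{stein}
|\E\phi(M)-\E\phi(N')|\le\tfrac12\sup_x\|D^2\phi(x)\|_{\HS}\;\E\|\tau-\E\tau\|_{\HS}.
\end{equation}
To check this standard bound (cf.\ \cite{NP}), assume $\E M=0$ and take $N'$ independent of $(M,\tau)$. With $M_t=\sqrt tM+\sqrt{1-t}N'$, the derivative of $\E\phi(M_t)$ equals $\frac12\E\ip{D^2\phi(M_t)}{\tau-\E\tau}_{\HS}$.

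For a covariance matrix $\Lambda$ put $g_\Lambda(x)=\E g(x+\Lambda^{1/2}Z)$. If $|g|\le1$ and $\Lambda\succeq\gamma\Id$ with $\gamma>0$, then $\|\nabla g_\Lambda\|\le\gamma^{-1/2}$ and $\|D^2g_\Lambda\|_{\HS}\le\sqrt2/\gamma$. The second bound follows from
\[
D^2g_\Lambda(x)=\Lambda^{-1/2}\,\E\bigl[g(x+\Lambda^{1/2}Z)(ZZ^t-\Id)\bigr]\Lambda^{-1/2}
\]
and from $\Var\ip Z{HZ}=2\|H\|_{\HS}^2$ for symmetric $H$. If $g\in\mathcal G_3$, the corresponding bounds are $1$ and $\sqrt k$, for every $\Lambda$. The derivative of $g_\Lambda$ with respect to $\Lambda$ is $\frac12D^2g_\Lambda$. Hence
\begin{equation}\label{gauss}
|g_\Lambda(x)-g_{\Lambda'}(x')|\le
\begin{cases}
C_\gamma(\|x-x'\|+\|\Lambda-\Lambda'\|_{\HS}),& g\in\mathcal G_c,\ \Lambda,\Lambda'\succeq\gamma\Id,\\
\|x-x'\|+\sqrt k\,\|\Lambda-\Lambda'\|_{\HS},& g\in\mathcal G_3.
\end{cases}
\end{equation}

\begin{theorem}\label{plug}
Let $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ be conditionally independent given a random vector $z$. Let $T=\sum_iw_i\sigma_i$ with fixed $w_i\in\R^k$, $\|w_i\|^2=k/n$, and put $M=\E[T|z]$ and $\Gamma=\Cov(T|z)$. Suppose that $M$ has a Stein kernel $\tau$, and that $\Gamma\succeq\gamma\Id$, $\gamma>0$, outside an event of probability $\delta_0\le1/2$. Set
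\[
\mathcal D=\E\|\tau-\E\tau\|_{\HS}+\E\|\Gamma-\E\Gamma\|_{\HS}.
\]
If $N$ is Gaussian with the mean and covariance of $T$, then
\[
d_c(T,N)\le C_\gamma\bigl(k^{7/4}n^{-1/2}+\mathcal D+\delta_0\bigr),\qquad
d_3(T,N)\le C\bigl(k^{3/2}n^{-1/2}+\sqrt k\,\mathcal D\bigr).
\]
\end{theorem}

\begin{proof}
Let $g\in\mathcal G_c$. On the event $\{\Gamma\succeq\gamma\Id\}$ apply Theorem \ref{BR}, given $z$, to the vectors $\Gamma^{-1/2}w_i(\sigma_i-\E[\sigma_i|z])$. This yields
\[
\bigl|\E[g(T)|z]-g_\Gamma(M)\bigr|\le C_\gamma k^{7/4}n^{-1/2}.
\]
Since $\bar\Gamma=\E\Gamma\succeq\frac\gamma2\Id$, \eqref{gauss} allows us to replace $g_\Gamma(M)$ by $g_{\bar\Gamma}(M)$ at the cost $C_\gamma\|\Gamma-\bar\Gamma\|_{\HS}$. The exceptional event contributes at most $\delta_0$. Now apply \eqref{stein} to $\phi=g_{\bar\Gamma}$. We have $\E g_{\bar\Gamma}(N')=\E g(N)$ because $\Cov T=\bar\Gamma+\Cov M$.

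For $g\in\mathcal G_3$ replace the summands, given $z$, one at a time by Gaussian vectors with the same mean and covariance. By Taylor's formula the total error is at most $Cn(k/n)^{3/2}$. The other two steps are as before, with no exceptional event.
\end{proof}

We shall obtain $\tau$ from a diffusion. Let $V$ be smooth on $\R^p$, with bounded derivatives of every order $\ge2$, and with $D^2V\succeq\omega\Id$ for some $\omega>0$. The Langevin equation
\begin{equation}\label{sde}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
is reversible and ergodic for the probability measure $\nu\propto e^{-V}$. Let $\mathsf P_t$ be its semigroup. For Lipschitz functions $F,G$ one has (see \cite[Chapters 4 and 5]{BGL})
\begin{align}
\Var_\nu F&\le\omega^{-1}\E_\nu\|\nabla F\|^2,\label{poinc}\\
\nu(|F-\E_\nu F|\ge t)&\le2\exp\bigl(-\omega t^2/(2\|F\|_{\rm Lip}^2)\bigr),\label{conc}\\
\Cov_\nu(F,G)&=\int_0^\infty\E_\nu\ip{\nabla\mathsf P_tF}{\nabla G}\,dt.\nonumber
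\end{align}
Let $M:\R^p\to\R^k$ be smooth, bounded and Lipschitz. By the last identity and the chain rule, $M(z)$ has under $\nu$ the Stein kernel
\begin{equation}\label{tau}
\tau_{\mu j}(z)=\int_0^\infty\ip{\nabla\mathsf P_tM_\mu(z)}{\nabla M_j(z)}\,dt .
\end{equation}

\section{Auxiliary results}

In this section $p\le\alpha_0n$. We shall decrease $\alpha_0$ finitely many times, and the other constants will not depend on it. Since $\eps^2\le2\alpha_0$ for large $n$, we may take $\eps$ as small as needed.

Replacing $(\sigma_i,\xi_i)$ by $(\xi_i^l\sigma_i,\xi_i^l\xi_i)$ changes neither $S_n$ nor $\Phi$ nor $\xi_i\xi_i^t$. We therefore assume that $\xi_i^l=1$ for all $i$. The other entries remain independent symmetric signs. Let $A$ be the $n\times p$ matrix with rows $a_i=\sqrt{\beta/n}\,\xi_i$. For $I\subset\{1,\dots,n\}$, let $A_I$ consist of the rows with $i\in I$. Put $K=\sqrt{2\beta}$.

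We need the following case of \cite[Theorem 4.6.1]{Ve}. If $Y_1,\dots,Y_N$ are independent and uniform on $\{-1,1\}^d$, then with probability at least $1-2e^{-t^2}$
\begin{equation}\label{ver}
\Bigl\|\frac1N\sum_iY_iY_i^t-\Id\Bigr\|\le C\max\{u,u^2\},\qquad u=\frac{\sqrt d+t}{\sqrt N}.
\end{equation}

\begin{lemma}\label{pat}
{\rm(a)} Let $s\ge0$. For every nonempty $I$ let $u^I\in\R^p$ be a random vector independent of $(a_i)_{i\in I}$. With probability at least $1-ne^{-n^{1/3}-s}$,
\[
\|A_Iu^I\|^2\le4\beta\bigl(4(|I|/n)^{2/3}+s/n\bigr)\|u^I\|^2\qquad\text{for all }I.
\]
{\rm(b)} Eventually $\|A^tA-\beta\Id\|\le C\eps$, $\|A\|\le K$, and
\begin{equation}\label{sub}
\|A_I\|^2\le64\beta\bigl((|I|/n)^{2/3}+p/n\bigr)\qquad\text{for all }I.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $u$, the variable $\ip{\xi_i}u^2$ is distributed as the square of a normalized sum of symmetric signs. Hence $\E_\xi\exp(\ip{\xi_i}u^2/4)\le\sqrt2$. For $|I|=m$, Markov's inequality shows that the bound in (a) fails with probability at most $2^{m/2}\exp(-4m^{2/3}n^{1/3}-s)$. Since
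\[
\binom nm2^{m/2}\le(\sqrt2\,en/m)^m\le\exp(3m^{2/3}n^{1/3}),
\]
summation over $m$ proves (a).

The first two claims in (b) follow from \eqref{ver} with $t^2=2\log n$ and the Borel--Cantelli lemma. For \eqref{sub}, take a $\frac12$-net of the unit sphere with at most $5^p$ points, and apply (a) with $s=2p$ to each of them. The norm $\|A_I\|$ is at most twice the maximum of $\|A_Iu\|$ over the net.
\end{proof}

Let $f(t)=\log\cosh(\theta+t)$. Then $|f'|\le1$, $0\le f''\le1$, $|f'''|\le1$, and
\[
f'(0)=x^*,\qquad f''(0)=q,\qquad f'''(0)=-2x^*q.
\]
We rescale the free energy by setting
\[
V_0(z)=-n\Phi\bigl(\theta e_l+\sqrt{\beta/n}\,z\bigr)
=\tfrac12\bigl\|z+\sqrt{\beta n}\,x^*e_l\bigr\|^2-\sum_{i=1}^nf(\ip{a_i}z).
\]
The next lemma is a version of the local convexity estimate of \cite{BG2}.

\begin{lemma}\label{hess}
Eventually $\|\nabla V_0(0)\|\le C\eps\sqrt n$, and for all $z\in\R^p$
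\[
\|D^2V_0(z)-\kappa\Id\|\le C_1\bigl(\eps+\|z\|/\sqrt n\bigr).
\]
\end{lemma}

\begin{proof}
The vector $\mathbf 1=(1,\dots,1)^t$ equals $\sqrt{n/\beta}\,Ae_l$. Therefore
\begin{equation}\label{one}
\|A^t\mathbf 1-\sqrt{\beta n}\,e_l\|\le C\eps\sqrt n .
\end{equation}
This bounds $\nabla V_0(0)=x^*(\sqrt{\beta n}\,e_l-A^t\mathbf 1)$.

Next, $D^2V_0(z)=\Id-\sum_if''(\ip{a_i}z)a_ia_i^t$ and $|f''(t)-q|\le\min\{1,|t|\}$. Put $s=K\|z\|/\sqrt n$. The set $I_t=\{i:|\ip{a_i}z|>t\}$ satisfies $|I_t|/n\le\min\{1,s^2/t^2\}$. For a unit vector $u$, \eqref{sub} gives
\begin{align*}
\sum_i|f''(\ip{a_i}z)-q|\,\ip{a_i}u^2&\le\int_0^1\|A_{I_t}\|^2dt\\
&\le64\beta\Bigl(\frac pn+\int_0^\infty\min\{1,(s/t)^{4/3}\}\,dt\Bigr)
=64\beta\Bigl(\frac pn+4s\Bigr).
\end{align*}
Together with $\|A^tA-\beta\Id\|\le C\eps$ this proves the claim.
\end{proof}

Fix $\rho>0$ with $2C_1\rho\le\frac14\min\{\kappa,\beta q\}$. In case (C) we also require $8\sqrt\beta\rho\le r$. We may assume that $C_1\eps\le\frac14\min\{\kappa,\beta q\}$. Choose a smooth convex function $\psi$ on $[0,\infty)$ with $\psi=0$ on $[0,\rho^2]$ and $\psi'=\beta$ on $[4\rho^2,\infty)$. Define
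\[
Q(z)=n\psi(\|z\|^2/n),\qquad V=V_0+Q,\qquad \mathcal B=\{z:\|z\|\le\rho\sqrt n\}.
\]
The matrix $D^2Q=2\psi'\Id+4\psi''zz^t/n$ is nonnegative and has norm at most $C$. It vanishes on $\mathcal B$ and equals $K^2\Id$ for $\|z\|\ge2\rho\sqrt n$. Lemma \ref{hess} and one more differentiation of $Q$ give
\begin{equation}\label{convex}
D^2V\succeq\omega\Id\quad\text{with }\omega=\kappa/2,\qquad \|D^3Q\|\le Cn^{-1/2},
\end{equation}
on all of $\R^p$. The last norm is that of a trilinear form.

The minimum point $z^*$ of $V$ satisfies $\|z^*\|\le\|\nabla V(0)\|/\omega\le C\eps\sqrt n$. It lies in the interior of $\mathcal B$, and so it is the unique minimum point of $V_0$ on $\mathcal B$. Thus $\lambda_l^n(\xi)$ is well defined, and
\begin{equation}\label{mode}
x_l^n=x^*e_l+z^*/\sqrt{\beta n}.
\end{equation}
Let $\nu\propto e^{-V}$. Integration by parts gives $\omega\E_\nu\|z-z^*\|^2\le\E_\nu\ip{z-z^*}{\nabla V}=p$. With \eqref{conc} we obtain
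\begin{equation}\label{size}
\E_\nu\|z\|^2\le Cn\eps^2,\qquad\nu(\mathcal B^c)\le Ce^{-cn}.
\end{equation}

We compare two laws of a pair $(\sigma,z)$. Under $P^*$, the configuration $\sigma$ has law $P$ and
\begin{equation}\label{hs}
z=\sqrt{\beta n}\,(S_n/n-x^*e_l)+G,
\end{equation}
where $G$ is an independent standard normal vector in $\R^p$. Under $\widetilde P$, the vector $z$ has law $\nu$, and given $z$ the spins are independent with means $f'(\ip{a_i}z)$.

\begin{lemma}\label{loc}
Eventually the total variation distance between $P^*$ and $\widetilde P$ is at most $Ce^{-cn}$. The means and covariance matrices of $S_n$ and of $z$ under the two laws differ by at most $Ce^{-cn}$.
\end{lemma}

The proof is given in the Appendix. Under $\widetilde P$, the conditional mean and covariance of $S_n/\sqrt n$ given $z$ have the entries
\[
M_\mu(z)=\frac1{\sqrt n}\sum_i\xi_i^\mu f'(\ip{a_i}z),\qquad
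\Gamma_{\mu j}(z)=\frac1n\sum_i\xi_i^\mu\xi_i^jf''(\ip{a_i}z).
\]
From $\|A\|\le K$ we get
\begin{equation}\label{derM}
\|\nabla M_\mu\|\le K,\qquad\|D^2M_\mu\|\le K^2n^{-1/2},\qquad\|\nabla\Gamma_{\mu j}\|\le Kn^{-1/2}.
\end{equation}

For a solution $X$ of \eqref{sde}, define the linearized flow by
\[
\partial_tU_{s,t}=-D^2V(X_t)U_{s,t},\qquad U_{s,s}=\Id.
\]
By \eqref{convex}, $\|U_{s,t}\|\le e^{-\omega(t-s)}$ for $s\le t$. We write $\E_B$ for the expectation over the stationary solution, with the patterns fixed.

\begin{lemma}\label{deloc}
Let $\gamma_\mu(t)=\bigl(\E_B\|AU_{0,t}\nabla M_\mu(X_0)\|_4^4\bigr)^{1/4}$, where $\|\cdot\|_4$ is the $\ell^4$ norm on $\R^n$. Eventually
\[
\max_{\mu\le p}\int_0^\infty\gamma_\mu(t)\,dt\le Cn^{-1/4}.
\]
\end{lemma}

\begin{proof}
For $x\in\R^n$ let $x_I=(x_i)_{i\in I}$ and
\[
\|x\|_*=\max_{I\ne\emptyset}\,(n/|I|)^{1/3}\|x_I\| .
\]
The $m$th largest of the numbers $x_i^2$ is at most $m^{-1/3}n^{-2/3}\|x\|_*^2$. Summing the squares gives
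\begin{equation}\label{l4}
\|x\|_4^4\le3\|x\|_*^4/n .
\end{equation}
So it suffices to estimate $\|Ay_t\|_*$ for $y_t=U_{0,t}\nabla M_\mu(X_0)$.

\emph{Step 1: removing a set of neurons.}
Let $V^I$ and $M_\mu^I$ be obtained from $V$ and $M_\mu$ by deleting the summands with $i\in I$. They depend only on $(a_i)_{i\notin I}$, and so does the event
\[
\mathcal C_I=\{D^2V^I\succeq\omega\Id\text{ everywhere}\}.
\]
Since $f$ is convex, \eqref{convex} implies all the events $\mathcal C_I$.

Take one two-sided Brownian motion, independent of the patterns. On $\mathcal C_I$, solve \eqref{sde} with the potential $V^I$, starting from $0$ at time $-N$. Two solutions driven by the same noise approach each other at the exponential rate $\omega$. Hence, as $N\to\infty$, these solutions converge to a stationary solution $X^I$. We realize $X$ as $X^\emptyset$. On $\mathcal C_I$ define
\[
\dot y^I_t=-D^2V^I(X^I_t)\,y^I_t,\qquad y^I_0=\nabla M^I_\mu(X^I_0),
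\]
and outside $\mathcal C_I$ put $y^I=0$. Then $y^I_t$ is independent of $(a_i)_{i\in I}$.

In Steps 2 and 3 we fix patterns that satisfy Lemma \ref{pat}(b) and \eqref{convex}. For such patterns, $\|y_t\|$ and $\|y_t^I\|$ are at most $Ke^{-\omega t}$.

\emph{Step 2: comparing the flows.}
Let $|I|=m$ and $\Delta=X-X^I$. We have $\|\nabla V-\nabla V^I\|\le K\sqrt m$ everywhere, so
\[
\tfrac12\tfrac d{dt}\|\Delta_t\|^2\le-\omega\|\Delta_t\|^2+K\sqrt m\,\|\Delta_t\| .
\]
The same inequality holds for the solutions started at time $-N$, whose difference vanishes initially. Letting $N\to\infty$ we find $\|\Delta_t\|\le K\sqrt m/\omega$ for all $t$. Put
\[
d_i(t)=f''(\ip{a_i}{X_t})-1_{\{i\notin I\}}f''(\ip{a_i}{X_t^I}),\qquad L=\lceil1+K^4/\omega^2\rceil .
\]
Then $d_i^2\le1$ and $\sum_id_i^2\le m+\|A\Delta\|^2\le Lm$. For any $x\in\R^n$, the sum $\sum_id_i^2x_i^2$ is therefore at most the sum of the $\min\{Lm,n\}$ largest $x_i^2$. These indices split into at most $L$ sets of size at most $m$. Hence
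\begin{equation}\label{key}
\|\diag(d(t))\,x\|\le\sqrt L\,(m/n)^{1/3}\|x\|_* .
\end{equation}

The difference $y_0-y_0^I=n^{-1/2}\sum_i\xi_i^\mu d_i(0)a_i$ has norm at most $K\sqrt{Lm/n}$. Moreover,
\[
\tfrac d{dt}(y-y^I)=-D^2V^I(X^I)(y-y^I)+A^t\diag(d)Ay-\bigl(D^2Q(X)-D^2Q(X^I)\bigr)y .
\]
By \eqref{convex}, the last term has norm at most $C\sqrt{m/n}\,e^{-\omega t}$. Variation of constants and \eqref{key} now give
\begin{equation}\label{diff}
\|y_t-y^I_t\|\le\Bigl(\frac mn\Bigr)^{1/3}\Bigl(C(1+t)e^{-\omega t}+K\sqrt L\int_0^te^{-\omega(t-s)}\|Ay_s\|_*\,ds\Bigr).
\end{equation}

\emph{Step 3: closing the estimate.}
Let $\eta=\omega/(2K\sqrt L)$. Choose $\delta>0$ and $\alpha_0$ so small that $64\beta(\delta^{2/3}+\alpha_0)\le\eta^2$. If $|I|\le\delta n$, then \eqref{sub} gives
\[
\|A_Iy_t\|\le\|A_Iy_t^I\|+\eta\|y_t-y_t^I\| .
\]
If $|I|>\delta n$, then $(n/|I|)^{1/3}\|A_Iy_t\|\le\delta^{-1/3}K^2e^{-\omega t}$. Put $R_t=\max_{I\neq\emptyset}(n/|I|)^{1/3}\|A_Iy^I_t\|$. Using \eqref{diff} and maximizing over $I$, we obtain
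\[
\|Ay_t\|_*\le R_t+C(1+t)e^{-\omega t}+\frac\omega2\int_0^te^{-\omega(t-s)}\|Ay_s\|_*\,ds .
\]
Take $L^4$ norms with respect to $\E_B$ and integrate over $t$. The integral of the left side is finite, because $\|Ay_t\|_*\le n^{1/3}K^2e^{-\omega t}$. The last term contributes at most half of this integral. Thus
\begin{equation}\label{closed}
\int_0^\infty(\E_B\|Ay_t\|_*^4)^{1/4}dt\le C+2\int_0^\infty(\E_BR_t^4)^{1/4}dt .
\end{equation}

\emph{Step 4: using independence.}
For fixed $t$ and $\mu$, apply Lemma \ref{pat}(a) with $s=0$ and $u^I=y_t^I$, on the joint space of the patterns and the noise. Let $\vartheta_{t,\mu}(\xi)$ be the conditional probability of the exceptional event given the patterns. Then $\E_\xi\vartheta_{t,\mu}\le ne^{-n^{1/3}}$. By Jensen's inequality,
\[
\Theta_n=n^{1/3}\sum_{\mu\le p}\int_0^\infty e^{-\omega t}\vartheta_{t,\mu}^{1/4}\,dt
\quad\text{satisfies}\quad\E_\xi\Theta_n\le Cn^2e^{-n^{1/3}/4}.
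\]
So $\Theta_n\le1$ eventually.

For the patterns of Steps 2 and 3 we always have $R_t\le n^{1/3}K^2e^{-\omega t}$. Outside the exceptional event we have $R_t\le4\sqrt\beta Ke^{-\omega t}$. Hence the right side of \eqref{closed} is at most $C(1+\Theta_n)$, for every $\mu$. The lemma now follows from \eqref{l4}.
\end{proof}

\begin{lemma}\label{var}
Let $\tau$ be given by \eqref{tau}. Eventually, for all $\mu,j\le p$,
\[
\Var_\nu\tau_{\mu j}\le C/n,\qquad\Var_\nu\Gamma_{\mu j}\le C/n .
\]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{poinc} and \eqref{derM}. For the first, Minkowski's inequality and \eqref{poinc} give
\begin{equation}\label{sd}
\sqrt{\omega\Var_\nu\tau_{\mu j}}\le\int_0^\infty\Bigl(\|D^2M_j\,\nabla\mathsf P_tM_\mu\|_{L^2(\nu)}+\|(D^2\mathsf P_tM_\mu)\nabla M_j\|_{L^2(\nu)}\Bigr)dt .
\end{equation}
Let $\E_z$ refer to the diffusion started at $z$. Then $\nabla\mathsf P_tM_\mu(z)=\E_z[U_{0,t}^t\nabla M_\mu(X_t)]$. By \eqref{derM}, the first term of the integrand is at most $K^3n^{-1/2}e^{-\omega t}$.

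For the second term we differentiate \eqref{sde} twice with respect to the starting point. The noise is additive, so this can be done pathwise, and the derivatives have deterministic bounds. For $u,v\in\R^p$ we get
\begin{align*}
D^2\mathsf P_tM_\mu(z)[u,v]={}&\E_zD^2M_\mu(X_t)[U_{0,t}u,U_{0,t}v]\\
&-\int_0^t\E_zD^3V(X_s)\bigl[U_{0,s}u,\,U_{0,s}v,\,U_{s,t}^t\nabla M_\mu(X_t)\bigr]ds .
\end{align*}
H\"older's inequality and \eqref{convex} show that
\[
|D^3V[u,v,w]|\le K\|u\|\,\|Av\|_4\|Aw\|_4+Cn^{-1/2}\|u\|\|v\|\|w\| .
\]
Take $v=\nabla M_j(z)$ and the supremum over unit vectors $u$. It follows that the vector $(D^2\mathsf P_tM_\mu)\nabla M_j$ at $z$ has norm at most
\[
Cn^{-1/2}e^{-\omega t}+K\int_0^t\E_z\Bigl[\|AU_{0,s}\nabla M_j(X_0)\|_4\,\|AU_{s,t}^t\nabla M_\mu(X_t)\|_4\Bigr]ds .
\]

Now let $z$ have law $\nu$. The vector $w_s=U_{t-s,t}^t\nabla M_\mu(X_t)$ solves
\[
\dot w_s=-D^2V(X_{t-s})w_s,\qquad w_0=\nabla M_\mu(X_t).
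\]
By reversibility it has the law of $U_{0,s}\nabla M_\mu(X_0)$. The inequalities of Jensen and Cauchy--Schwarz therefore yield
\[
\|(D^2\mathsf P_tM_\mu)\nabla M_j\|_{L^2(\nu)}\le Cn^{-1/2}e^{-\omega t}+K\int_0^t\gamma_j(s)\gamma_\mu(t-s)\,ds .
\]
The integral of the convolution over $t\ge0$ equals $\int\gamma_j\cdot\int\gamma_\mu$. This is at most $Cn^{-1/2}$ by Lemma \ref{deloc}. Inserting both estimates into \eqref{sd} finishes the proof.
\end{proof}

\section{Proofs of the Theorems}

In the first three proofs we fix $\xi$ and a large $n$ for which all conclusions of Section 3 hold. None of these conclusions involves $k$.

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Theorem \ref{plug} under $\widetilde P$ to $T=\pi_kS_n/\sqrt n$, that is, with $w_i=\pi_k\xi_i/\sqrt n$. The conditional covariance of $T$ is $\beta^{-1}\pi_k(\Id-D^2V_0(z))\pi_k^t$. By Lemma \ref{hess} and the choice of $\rho$, it is at least $\frac q2\Id$ on $\mathcal B$. By \eqref{size} we may take $\gamma=q/2$ and $\delta_0\le Ce^{-cn}$. Lemma \ref{var} gives $\mathcal D\le Ckn^{-1/2}$. This proves both upper bounds for $\widetilde P$.

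Under $\widetilde P$ we also have $\Cov T\succeq\frac q4\Id$. By \eqref{poinc} and \eqref{derM}, each coordinate of $T$ has variance at most $1+K^2/\omega$. Lemma \ref{loc} thus gives
\begin{equation}\label{nondeg}
\Sigma\succeq c\,\Id,\qquad\max_\mu\Sigma_{\mu\mu}\le C.
\end{equation}
Since $\|T\|\le n$, Lemma \ref{loc} and \eqref{gauss} show that passing from $\widetilde P$ to $P$ changes both distances by at most $Ce^{-cn}$.

For the lower bound, note that $W_1$ takes its values in a translate of $2n^{-1/2}\mathbb Z$. By \eqref{nondeg} and Chebyshev's inequality, at least half of its mass sits on at most $C\sqrt n$ points. So some hyperplane $\{w_1=a\}$ has probability at least $cn^{-1/2}$. It is a convex set of Gaussian measure zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $u$ be a unit vector. Integration by parts gives $\Cov_\nu(\ip uz,\ip u{\nabla V})=1$. By \eqref{poinc},
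\begin{align*}
|\kappa\Var_\nu\ip uz-1|&=\bigl|\Cov_\nu\bigl(\ip uz,\ip u{\kappa z-\nabla V}\bigr)\bigr|\\
&\le\omega^{-1}\bigl(\E_\nu\|D^2V-\kappa\Id\|^2\bigr)^{1/2}.
\end{align*}
We have $\|D^2Q(z)\|\le C\|z\|/\sqrt n$. Hence Lemma \ref{hess} and \eqref{size} imply
\begin{equation}\label{covz}
\|\Cov_\nu z-\kappa^{-1}\Id\|\le C\eps .
\end{equation}
Under $P^*$, \eqref{hs} gives $\Cov z=\Id+\beta\Cov(S_n/\sqrt n)$. Since $(\kappa^{-1}-1)/\beta=\chi$, the first claim follows from Lemma \ref{loc}.

Put $\alpha=p/n$ and $\bar z=\E_\nu z$. Then $\|\bar z\|\le C\eps\sqrt n$. Also $\E_\nu\nabla V_0=-\E_\nu\nabla Q$ has norm at most $Ce^{-cn}$, by \eqref{size}. Therefore
\[
\nabla V_0(\bar z)=A^t\zeta+O(e^{-cn}),\qquad\zeta_i=\E_\nu f'(\ip{a_i}z)-f'(\ip{a_i}{\bar z}).
\]
Since $\|a_i\|^2=\beta\alpha$, \eqref{conc} gives $\E_\nu|\ip{a_i}{z-\bar z}|^3\le C\alpha^{3/2}$. Taylor's formula and \eqref{covz} yield
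\[
\zeta_i=\tfrac12f'''(\ip{a_i}{\bar z})\Var_\nu\ip{a_i}z+O(\alpha^{3/2})
=-\kappa b\alpha+O\bigl(\alpha\eps+\alpha|\ip{a_i}{\bar z}|\bigr).
\]
Thus $\|\zeta+\kappa b\alpha\mathbf 1\|\le C\alpha\eps\sqrt n$. By \eqref{one},
\[
\|\nabla V_0(\bar z)+\kappa b\alpha\sqrt{\beta n}\,e_l\|\le C\alpha\eps\sqrt n .
\]
On the other hand $\nabla V_0(\bar z)=\bar H(\bar z-z^*)$, where $\bar H$ is the average of $D^2V_0$ over the segment from $z^*$ to $\bar z$. Lemma \ref{hess} gives $\|\bar H-\kappa\Id\|\le C\eps$. Consequently
\[
\|\bar z-z^*+b\alpha\sqrt{\beta n}\,e_l\|\le C\alpha\eps\sqrt n .
\]
Divide by $\sqrt{\beta n}$, and use \eqref{mode}, \eqref{hs} and Lemma \ref{loc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For a fixed vector $m\in\R^k$, the matrix of second moments of $W+m$ is $\Sigma+mm^t$. The centered Gaussian law with this covariance is that of $\Sigma^{1/2}Z+Z_0m$, where $Z_0$ is an independent standard normal variable. Condition on $Z_0$, and use Theorem \ref{T1}, \eqref{gauss} and \eqref{nondeg}. For $d\in\{d_c,d_3\}$ this gives
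\[
d\bigl(W+m,(\Sigma+mm^t)^{1/2}Z\bigr)\le C_kn^{-1/2}+C\|m\| .
\]
We have $\widehat W=W+m$ with $m=\E\widehat W$. By Theorem \ref{T2},
\[
\|m+bpn^{-1/2}\pi_ke_l\|\le Cpn^{-1/2}\eps\le C(n^{-1/2}+p^{3/2}n^{-1}).
\]
This proves (1) and (3).

In the situation of (2) we have $b>0$. For small $\alpha_0$ it follows that $m_l\le-\frac b2pn^{-1/2}$. The test function $g(w)=w_l$ gives the lower bound for $d_3$. Let $D=d_c(\widehat W,\widehat\Sigma^{1/2}Z)$. Testing with the half-space $\{w_l\le0\}$, and using Theorem \ref{T1} and \eqref{nondeg}, we find
\[
D\ge P(W_l\le|m_l|)-\tfrac12\ge c\min\{1,pn^{-1/2}\}-C_kn^{-1/2}.
\]
The lattice argument in the proof of Theorem \ref{T1} also applies to $\widehat W$, and gives $n^{-1/2}\le CD$. The two inequalities together prove (2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P4}]
We work with the original patterns. By symmetry $\E S_n=0$, so $W=\ip{\xi^1}\sigma/\sqrt n$. The patterns are exchangeable. For $p\ge n$, \eqref{ver} therefore gives
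\[
\E_\xi\Sigma=\frac{\E_\xi\E\|S_n\|^2}{np}\le\E_\xi\Bigl\|\frac1p\sum_\mu\xi^\mu(\xi^\mu)^t\Bigr\|\le1+C\sqrt{n/p}.
\]
Choose $\alpha_1\ge1$ with $1+C\alpha_1^{-1/2}<1/(1-\beta)$. Suppose that $d_c(W,\Sigma^{1/2}Z)\to0$ in probability. We show that then $\Sigma\to1/(1-\beta)$ in probability, which contradicts Fatou's lemma.

Let $\E'$ be the Gibbs expectation for the patterns $\xi^2,\dots,\xi^p$, and let $H=\E'[\sigma\sigma^t]/n$. This matrix is independent of $\xi^1$, is nonnegative definite, and has trace $1$. Put
\[
v=\ip{\xi^1}{H\xi^1}=\E'W^2=\frac{\E[W^2e^{-\beta W^2/2}]}{\E e^{-\beta W^2/2}} .
\]
Both functions of $W$ in the quotient have bounded variation, and $\Sigma$ is tight. Our assumption thus implies
\begin{equation}\label{cav}
v-\frac{\Sigma}{1+\beta\Sigma}\to0\quad\text{in probability}.
\end{equation}
In particular $\Ws_\xi(v>2/\beta)\to0$.

Let $u$ be a unit eigenvector of $H$ for the eigenvalue $\|H\|$. Since $|H_{ij}|\le1/n$, we have $|u_i|\le n^{-1/2}/\|H\|$. Fix $a>0$. On the event $\{\|H\|\ge a\}$ we have $v\ge a\ip{\xi^1}u^2$. By the classical Berry--Esseen theorem, on this event and for large $n$, the conditional probability of $\{v>2/\beta\}$ given $H$ is bounded away from zero. Hence $\|H\|\to0$ in probability.

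Given $H$, the variable $v$ has mean $1$ and variance at most $2\|H\|_{\HS}^2\le2\|H\|$. So $v\to1$ in probability, and \eqref{cav} gives $\Sigma\to1/(1-\beta)$.
\end{proof}

\section{Appendix}

Localization estimates like Lemma \ref{loc} go back to \cite{BGP,BG2}. We prove the version used above.

\begin{proof}[Proof of Lemma \ref{loc}]
Let $\Q$ be the law of $(\sigma,z)$ when $\sigma$ has the unconditioned Gibbs law and $z$ is given by \eqref{hs}. Its density is proportional to
\[
\exp\Bigl(-\tfrac12\|z+\sqrt{\beta n}\,x^*e_l\|^2+\sum_i\sigma_i(\theta+\ip{a_i}z)\Bigr).
\]
So $z$ has a density proportional to $e^{-V_0}$, and $\Q(\cdot|\mathcal B)=\widetilde P(\cdot|\mathcal B)$. Here we identify a subset of $\R^p$ with the event that $z$ belongs to it.

In case (U) put $\mathcal A=\mathcal B^c$. In case (C) put $R=(r+x^*)/2$ and
\[
\mathcal A=\{z:\rho\sqrt n<\|z\|\le R\sqrt{\beta n}\}.
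\]
We first show that eventually
\begin{equation}\label{growth}
V_0(z)-V_0(0)\ge c\|z\|^2\qquad\text{for }z\in\mathcal A .
\end{equation}
Let $\varphi(t)=t^2/(2\beta)+x^*t-f(t)+f(0)$. By Lemmas \ref{pat} and \ref{hess}, for $z\notin\mathcal B$,
\begin{align*}
V_0(z)-V_0(0)&=\sum_i\varphi(\ip{a_i}z)+\tfrac12\bigl(\|z\|^2-\beta^{-1}\|Az\|^2\bigr)+\ip{\nabla V_0(0)}z\\
&\ge\sum_i\varphi(\ip{a_i}z)-C\eps\|z\|^2 .
\end{align*}
Up to an additive constant, $\varphi(t)$ is the Curie--Weiss function $\beta x^2/2-\log\cosh(\beta x+h)$ at $x=x^*+t/\beta$. It grows quadratically, and its global minima are nondegenerate. In case (U) the only global minimum point is $0$. Then $\varphi(t)\ge ct^2$, and \eqref{growth} follows.

In case (C) the global minimum points are $0$ and $-2\theta$, so $\varphi(t)\ge c(|\theta+t|-\theta)^2$. Put $v=z/\sqrt{\beta n}$ and $\rho'=\rho/\sqrt\beta$. It suffices to bound
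\[
J(v)=\Bigl(\frac1n\sum_i\bigl(|x^*+\ip{\xi_i}v|-x^*\bigr)^2\Bigr)^{1/2}
\]
from below for $\rho'\le\|v\|\le R$. Fix such a $v$ and write $x^*+\ip{\xi_i}v=a+Y$, where $a=x^*+v_l\ge x^*-R$ and $Y=\sum_{\mu\ne l}\xi_i^\mu v_\mu$. With $c_*=\min\{x^*-R,\rho'/8\}$ we claim that
\begin{equation}\label{anti}
\Ws_\xi\bigl(\bigl||a+Y|-x^*\bigr|\ge c_*\bigr)\ge3/32 .
\end{equation}
If $\E_\xi Y^2\le\rho'^2/16$, then $|v_l|\ge3\rho'/4$, while $|Y|\le\rho'/2$ with probability at least $3/4$. This gives \eqref{anti}. Otherwise $|Y|\ge\rho'/8$ with probability at least $3/16$, by the Paley--Zygmund inequality and $\E_\xi Y^4\le3(\E_\xi Y^2)^2$. The numbers $|a+Y|$ and $|a-Y|$ differ by $2\min\{a,|Y|\}$, so \eqref{anti} follows from the symmetry of $Y$.

By \eqref{anti} and Hoeffding's inequality, $J(v)\ge c_*/4$ with probability at least $1-e^{-n/512}$. The annulus has a $c_*/16$-net with at most $(1+32R/c_*)^p$ points, and $J$ is $\sqrt2$-Lipschitz when $\|A\|\le K$. For small $\alpha_0$ we conclude that eventually $J\ge c_*/8$ on the annulus. This proves \eqref{growth}.

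Next, $D^2V_0\preceq\Id$ and $\mathcal B$ is symmetric. Hence, for small $\alpha_0$,
\[
\int_{\mathcal B}e^{V_0(0)-V_0}\,dz\ge\int_{\mathcal B}e^{-\|z\|^2/2}\cosh\ip{\nabla V_0(0)}z\,dz\ge\frac12 .
\]
By \eqref{growth}, the integral over $\mathcal A$ is at most $e^{-c\rho^2n/2}(2\pi/c)^{p/2}$. Therefore
\begin{equation}\label{ann}
\Q(\mathcal A)\le Ce^{-cn}\,\Q(\mathcal B).
\end{equation}
In case (U) we have $P^*=\Q$, and the total variation bound follows from \eqref{ann} and \eqref{size}.

In case (C) we have $P^*=\Q(\cdot|F)$ with $F=\{\|S_n/n-x^*e_l\|<r\}$. On $F\setminus(\mathcal A\cup\mathcal B)$ we have $\|G\|\ge(R-r)\sqrt{\beta n}$, and $G$ is independent of $F$. So
\[
\Q(F\setminus\mathcal B)\le\Q(\mathcal A)+e^{-cn}\Q(F).
\]
Conversely, fix $z\in\mathcal B$. The conditional mean of $\sqrt{\beta n}(S_n/n-x^*e_l)$ is $z-\nabla V_0(z)$. Its norm is at most $C\eps\sqrt n+K^2\|z\|\le r\sqrt{\beta n}/2$. The deviation from this mean is $A^t(\sigma-\E[\sigma|z])$. By Hoeffding's inequality and a $\frac12$-net, its norm is at least $r\sqrt{\beta n}/2$ with probability at most $5^pe^{-r^2n/64}$. Thus $\Q(\mathcal B\setminus F)\le e^{-cn}\Q(\mathcal B)$.

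The total variation distance between $\Q(\cdot|F)$ and $\Q(\cdot|\mathcal B)$ is therefore at most
\[
\frac{\Q(F\triangle\mathcal B)}{\max\{\Q(F),\Q(\mathcal B)\}}\le Ce^{-cn},
\]
and we conclude with \eqref{size} as before.

Finally, under both $P^*$ and $\widetilde P$ the fourth moments of $\|S_n\|$ and $\|z\|$ are bounded by a power of $n$, by \eqref{hs}, \eqref{conc} and \eqref{size}. The statement on means and covariances follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
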